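# Ranking Bid Requirements and Reserve Prices: Sharp Thresholds under Selective Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies first-price procurement auctions that are canceled unless $k\ge2$ bids arrive, in the symmetric entry model of Ma, Marmer, and Xu (2025). They show that, for $k=2$, the marginal entrant's revenue vanishes in the limit of perfect signals. When the cost density is bounded away from zero, we bound this revenue at every level of informativeness, uniformly in the entry probability. In terms of Spearman's $\rho$, the optimal worst-case order is $(1-\rho)^{2/3}$ for $k=2$ and $1-\rho$ for $k\ge3$. Our constants are the best possible for $k=2,3$. We then rank the formats. For every equilibrium with partial entry, some reserve price lowers both the failure probability and the buyer's total expected cost, provided that a failure costs at least the marginal entrant's expected private cost. For $k=2$, we find the exact threshold on the entry probability up to which some reserve price always lowers both the failure probability and the expected winning bid.

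**Keywords:** Procurement auctions; bid requirements; reserve price; selective entry; copulas

**JEL Classification:** D44; D82; H57

## 1. Introduction

A public buyer can guard against a high price by canceling a tender that attracts too few bids, or by announcing a reserve price. Both rules leave some contracts unawarded, and both discourage costly entry. The choice between them is complicated by selection, because firms decide whether to enter after learning something about their costs.

Ma, Marmer, and Xu (2025, henceforth MMX) compare the two rules when two bids are required. Their Proposition 4.1 concerns a parametric family of signals that become perfectly informative. At each fixed entry probability, the marginal entrant's expected revenue tends to zero under the bid requirement, while it can stay positive under a reserve price. Away from this limit, they find the analytical comparison ambiguous and rank the formats numerically, using estimates from Texas highway auctions.

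This paper strengthens the limit result and ranks the formats away from the limit. We keep MMX's setting of risk-neutral bidders, independent private costs, and symmetric equilibria. We do not require a parametric copula, and we allow a requirement of $k\ge2$ bids.

Our first result replaces the limit by a sharp inequality. Suppose that there are $n$ potential bidders, the cost density is at least $\underline f>0$, and Spearman's correlation between costs and signals is $\rho$. With two required bids, no equilibrium has positive entry if the entry cost exceeds

$$c\,(n-1)(1-\rho)^{2/3}/\underline f,\qquad c\approx0.1898 .$$

We compute $c$ in closed form and show that it cannot be reduced. With three or more required bids, the optimal exponent is $1$ rather than $2/3$.

Our second result needs no restriction on informativeness. Take any bid requirement equilibrium whose entry probability is strictly between zero and one. Some reserve price then attracts at least as much entry and fails less often. It also lowers the buyer's total expected cost, provided that a failed auction costs her at least the marginal entrant's expected private cost.

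Our third result concerns MMX's two criteria, the failure probability and the expected winning bid. For $k=2$, some reserve price improves both, in every environment, if the entry probability is positive and at most an explicit threshold $p_n^*$. At each entry probability in $(p_n^*,1)$ this can fail, even under MMX's smoothness conditions. We also give two conditions on signals under which the ranking holds for every $k$. One covers the Frank and Joe copulas, with any continuous cost distribution on a compact interval, at all the entry probabilities in MMX's counterfactual table. The other covers additive signals with a log-concave distribution function, at every interior entry probability.

Our paper belongs to the literature on costly entry that begins with Samuelson (1985) and Levin and Smith (1994). The model with imperfect signals is due to Ye (2007), Marmer, Shneyerov, and Xu (2013), and Gentry and Li (2014). Colombo (2003) shows that a bid requirement eliminates entry when firms know their costs in advance. Gentry, Li, and Lu (2017) establish revenue equivalence under selective entry and study reserve prices and entry fees, and Sweeting and Bhattacharya (2015) compare other designs. Our payoff formulas are routine extensions of MMX's. Optimizing a copula one section at a time is a device from work on rank correlations; see Ansari and Rockel (2025) and Orenday Lares and Rockel (2026), who bound different functionals.

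Section 2 sets out the model. Section 3 gives the entry bound, and Section 4 compares the formats. Proofs are in the Appendix.

## 2. Model and auction formats

### 2.1. Model

Each of $n\ge2$ risk-neutral potential bidders has a private cost $V$ and a signal $S$, where $S$ is uniform on $[0,1]$. The pairs $(V,S)$ are independent and identically distributed. A bidder observes $S$, and may pay $\kappa>0$ to learn $V$ and bid. Entrants do not observe how many rivals have entered. Write $F(v\mid s)$ for the conditional CDF of $V$, $F(v)$ for its marginal CDF, and $C$ for the copula.

**Assumption 2.1.**

(i) $F(v\mid s)$ is continuous on $\mathbb R\times(0,1)$, with $F(\underline v\mid s)=0$ and $F(\overline v\mid s)=1$ for finite $\underline v<\overline v$.

(ii) $F(v\mid s)$ is nonincreasing in $s$.

We define $F(v\mid0)$ and $F(v\mid1)$ as limits in $s$. We say that an environment satisfies the *MMX conditions* if it satisfies their stronger Assumption 3.1. That is, $C$ is thrice continuously differentiable, $\partial^2C(u,s)/\partial s^2<0$ on $(0,1)^2$, and $F$ has a continuous positive density on $[\underline v,\overline v]$.

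We consider symmetric equilibria in which bidders enter when $S\le p$. The probability that a given bidder enters with a cost of at most $v$ is

$$X(v,p):=\int_0^pF(v\mid s)\,ds=C(F(v),p),\qquad\text{and}\qquad pF(v\mid p)\le X(v,p)\le p. \tag{2.1}$$

Entrants use the standard first-price strategy. If cost $v$ wins with probability $Q(v)>0$, the bid is $v+\int_v^\infty Q(t)\,dt/Q(v)$. By Fubini's theorem, the expected revenue from entry with signal $s$, before paying $\kappa$, is $\int F(v\mid s)Q(v)\,dv$. This is nonincreasing in $s$.

### 2.2. Bid requirement format

Fix $2\le k\le n$. All entrants bid, and the lowest bid wins if there are at least $k$ bids. An entrant with cost $v\le\overline v$ wins with probability $H(X(v,p)\mid p)$, where

$$H(x\mid p):=\sum_{j=k-1}^{n-1}\binom{n-1}{j}(p-x)^j(1-p)^{n-1-j},\qquad 0\le x\le p.$$

We write $H(x)$ when $p$ is fixed. The marginal entrant's expected revenue is

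$$R(p):=\int_{\underline v}^{\overline v}F(v\mid p)\,H(X(v,p)\mid p)\,dv .$$

Zero entry is always an equilibrium. A cutoff $p\in(0,1)$ is an equilibrium if and only if $R(p)=\kappa$, and $p=1$ is an equilibrium if and only if $R(1)\ge\kappa$.

The award probability is $P=n\int_0^pH(y)\,dy$. Define $\Psi(x):=n\int_0^x\{H(y)-H(x)\}\,dy$, so that

$$P-\Psi(x)=nxH(x)+n\int_x^pH(y)\,dy. \tag{2.2}$$

The buyer's expected payment is $M=n\int\{vQ(v)+\int_v^\infty Q\}\,dX(v,p)$. Integration by parts and (2.2) give

$$M=\underline v\,P+\int_{\underline v}^{\overline v}\{P-\Psi(X(v,p))\}\,dv. \tag{2.3}$$

The expected winning bid, conditional on an award, is $K:=M/P$.

### 2.3. Reserve price format

Under a reserve price $r\ge\underline v$, the lowest bid wins if it does not exceed $r$. Put

$$h(x):=(1-x)^{n-1},\qquad \psi(x):=n\int_0^x\{h(y)-h(x)\}\,dy,$$

and note that $\psi'(x)=-nxh'(x)$. At entry probability $q$, the marginal entrant's expected revenue is

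$$R_r(q):=\int_{\underline v}^rF(v\mid q)\,h(X(v,q))\,dv .$$

This function is continuous in $(r,q)$, nondecreasing in $r$, and strictly decreasing in $q$ wherever it is positive. Equilibrium requires $R_r(q)\ge\kappa$ if $q>0$, and $R_r(q)\le\kappa$ if $q<1$. Hence there is a unique equilibrium $q(r)$, which is continuous and nondecreasing in $r$.

The award probability and, by the calculation used for (2.3), the expected payment are

$$P_r=1-\{1-X(r,q(r))\}^n,\qquad M_r=rP_r-\int_{\underline v}^r\psi(X(v,q(r)))\,dv. \tag{2.4}$$

When $P_r>0$, the expected winning bid is $K_r:=M_r/P_r$.

## 3. Role of signal informativeness

Let $\rho:=12\iint C-3$ be Spearman's correlation between $V$ and $S$. Define

$$W:=\frac1{256}\Big(\frac{14684}{405}+\ln3\Big),\qquad c:=\Big(\frac{3W}{64}\Big)^{1/3}\approx0.1898 .$$

**Proposition 3.1.** *Suppose that Assumption 2.1 holds and that $F$ has a density of at least $\underline f>0$ on $[\underline v,\overline v]$.*

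*(a) Under the bid requirement format,*

$$\max_{0\le p\le1}R(p)\le\overline\kappa:=\begin{cases}\dfrac{c\,(n-1)}{\underline f}\,(1-\rho)^{2/3},&k=2,\\[2ex]\dbinom{n-1}{k-1}\dfrac{1-\rho}{6\underline f},&k\ge3.\end{cases}$$

*In particular, zero entry is the only equilibrium when $\kappa>\overline\kappa$.*

*(b) Fix $n$, $k$, and $\underline f$. There is a sequence of environments satisfying the MMX conditions, with uniform $F$ and $\rho\to1$, along which $\max_pR(p)/\overline\kappa$ tends to one if $k\in\{2,3\}$, and stays bounded away from zero if $k\ge4$.*

Part (a) implies Proposition 4.1(a) of MMX, since $\rho\to1$ when the copula tends to $\min\{u,s\}$. Because the bound is uniform in $p$, it also covers equilibria whose cutoffs move with the signal structure.

The function $R$ is continuous with $R(0)=0$, so every positive $\kappa\le\max_pR(p)$ admits an equilibrium with entry. For $k=2,3$, part (b) therefore identifies, to first order as $\rho\to1$, the largest entry cost that can be compatible with entry. This is a worst case over copulas, and a particular family may lose entry sooner.

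The reserve price format has no corresponding bound. Since $R_r(0)\ge\mathrm E[(r-V)^+]$, entry is positive under every signal structure when $\kappa<\mathrm E[(r-V)^+]$.

## 4. Format comparisons

If $p=0$, the bid requirement fails with certainty. If $p=1$, it never binds, and the outcome is that of the reserve price $\overline v$. We therefore fix an arbitrary bid requirement equilibrium $p\in(0,1)$. No equilibrium selection or quasi-concavity assumption is needed. Each reserve price is evaluated at its own equilibrium $q(r)$.

### 4.1. Total cost of procurement

Suppose that a failed auction costs the buyer $d$. Her total expected cost is then $M+d(1-P)$.

**Proposition 4.1.** *Suppose that Assumption 2.1 holds, and let $p\in(0,1)$ be an equilibrium under a requirement of $k\ge2$ bids. There is a reserve price $r<\overline v$ such that $q(r)\ge p$, $P_r>P$, and*

$$M_r+d(1-P_r)<M+d(1-P)\qquad\text{for every }d\ge\mathrm E[V\mid S=p].$$

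One reserve price works for all these values of $d$. They include the value $d=\overline v$ discussed by MMX.

For intuition, consider the reserve price that leaves entry unchanged. It removes the profit that bidders earn when all their rivals have high costs, and compensates them in auctions that would have been canceled. Every entrant loses at least as much expected profit as the marginal entrant does. The buyer's saving from the first change therefore covers the marginal entrant's compensation, counted once for each entrant.

### 4.2. Failure probability and expected winning bid

We say that $r$ *dominates* the bid requirement if $P_r>P$ and $K_r<K$. This comparison does not involve the cost of failure.

For $k=2$, let $z(p):=1-\{(1-p)^n+np(1-p)^{n-1}\}^{1/n}$. This is the probability of bidding at which the reserve price format fails as often as the bid requirement. Define

$$\Gamma_n(p):=\frac{(n-1)(p-z(p))}{p(1-p)^{n-1}}\;\max_{0\le t\le z(p)}t(1-t)^{n-2}.$$

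The Appendix shows that $\Gamma_n$ increases continuously and strictly from $0$ to $\infty$ on $(0,1)$. Let $p_n^*$ solve $\Gamma_n(p)=1$. Then $p_2^*=4/5$. Numerically, $p_{10}^*\approx0.162$, at which about half of all auctions fail.

**Proposition 4.2.** *Suppose that Assumption 2.1 holds, and let $p\in(0,1)$ be an equilibrium under a requirement of $k\ge2$ bids. A dominating reserve price exists in each of the following cases.*

*(a) $k=2$ and $p\le p_n^*$.*

*(b) For every $v$, the function $s\mapsto F(v\mid s)$ is continuously differentiable and log-concave on $(0,1)$, and $(n-1)p/(1-p)\le5$.*

*(c) $F(v\mid s)$ is continuously differentiable on $[\underline v,\overline v]\times(0,1)$ and, for every $s\in(0,1)$ and almost every $v$,*

$$F(v\mid s)\{X(v,s)-sF(v\mid s)\}\le B(v,s)\,\frac{\partial X(v,s)}{\partial v},\qquad B(v,s):=-s\int_{\underline v}^v\frac{\partial F(t\mid s)}{\partial s}\,dt. \tag{4.1}$$

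The log-concavity in (b) restricts only the copula. For the Frank copula with $\theta>0$ and the Joe copula with $\theta\ge1$, the derivative $\partial C(u,s)/\partial s$ equals, respectively,

$$\Big(1+\frac{e^{-\theta u}-e^{-\theta}}{1-e^{-\theta u}}\,e^{\theta s}\Big)^{-1}\qquad\text{and}\qquad(1-\omega)\{1-\omega+\omega(1-s)^{-\theta}\}^{1/\theta-1},$$

where $\omega=(1-u)^\theta$. Both are log-concave in $s$, because sums of log-convex functions are log-convex.

MMX estimate entry probabilities of $0.186$, $0.179$, $0.134$, $0.257$, and $0.263$ for $n=9,10,12,13,14$. The largest resulting value of $(n-1)p/(1-p)$ is about $4.64$. At each of these entry probabilities, a dominating reserve price thus exists whatever the copula parameter and the continuous cost distribution on $[\underline v,\overline v]$.

Case (c) does not restrict $p\in(0,1)$, and it covers the additive model $V=T+\varepsilon$ with $S=F_T(T)$. Here $\varepsilon$ is independent of $T$ and has any continuous, compactly supported density. The signal $T$ is supported on a compact interval, has a continuous positive density $f_T$ in its interior, and has a log-concave CDF $F_T$. To verify (4.1), note that $J(s):=s/f_T(F_T^{-1}(s))$ is nondecreasing and that $-s\,\partial_sF=J(s)\,\partial_vF$. Hence $B(v,s)=J(s)F(v\mid s)$, while

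$$X(v,s)-sF(v\mid s)=\int_0^sJ(\tau)\,\partial_vF(v\mid\tau)\,d\tau\le J(s)\,\partial_vX(v,s).$$

Without further restrictions on signals, the threshold in (a) is exact.

**Proposition 4.3.** *Let $k=2$, $n\ge2$, and $p\in(p_n^*,1)$. There are an environment satisfying the MMX conditions and an entry cost such that:*

*(a) $p$ is the largest bid requirement equilibrium, and it is stable, in the sense that $R'(p)<0$;*

*(b) every reserve price with $P_r\ge P$ has $K_r>K$.*

In the example, the marginal entrants occasionally draw very low costs, and so restrain the prices charged by the strongest firms. A reserve price that matches the failure probability deters some of these entrants. A higher reserve price can bring them back, but it adds many expensive awards.

## 5. Conclusion

The collapse of entry under a bid requirement obeys an explicit bound in Spearman's correlation, with different optimal exponents for two required bids and for more than two. The advantage of reserve prices extends well beyond highly informative signals. In total cost, it holds at every equilibrium with partial entry, provided that a failure costs at least the marginal entrant's expected private cost. In the failure probability and the winning bid jointly, it holds under the conditions of Proposition 4.2, but not universally.

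Our reserve prices depend on the primitives, so the results do not favor an arbitrary benchmark such as the engineer's estimate. We do not treat MMX's soft format. We also do not claim that the constants for $k\ge4$ in Proposition 3.1, or the number $5$ in Proposition 4.2(b), are optimal.

## Appendix A. Proofs of the main results

**Lemma A.1.** *Let $w(t)$ be the positive part of the supremum of $a(1-a)(\ell-b^2/2)$ subject to $0\le a\le1$, $0\le\ell\le b$, and $ab-\ell=t$. Then $w=0$ outside $(-2,1/2)$. On that interval, the supremum is attained along the curve*

$$(\ell,b)=\begin{cases}\big(2(1-a),\,2(1-a)\big),&0<a\le2/3,\\ \big(a^2/(4a-2),\,a\big),&2/3\le a<1.\end{cases} \tag{A.1}$$

*Moreover, $\int w(t)\,dt=W$.*

**Proof.** A positive objective requires $0<a<1$ and $0<\ell\le b<2$. By compactness, a positive supremum is attained. Substitute $\ell=ab-t$.

If $\ell<b$ at a maximizer, the first-order conditions are $b=a$ and $(2a-1)(\ell-a^2/2)=a^2(1-a)$. Thus $a>1/2$ and $\ell=a^2/(4a-2)$, and $\ell<b$ gives $a>2/3$.

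If $\ell=b$, then $t=-(1-a)b$. Along this boundary the objective is $a|t|-at^2/\{2(1-a)\}$, and its first-order condition gives $b=2(1-a)$. Raising $b$ at fixed $a$ is feasible, so optimality also requires $a\le b$, that is, $a\le2/3$.

Every maximizer with a positive value thus lies on (A.1). Along that curve, $t$ increases continuously and strictly from $-2$ to $1/2$. The objective there is positive, and equals $2a^2(1-a)^2$ on the first branch and $a^3(1-a)^2/(2a-1)$ on the second. This proves the first two claims.

On the first branch, $t=-2(1-a)^2$. On the second, put $y=2a-1$, so that $t=(2y^2+3y-1/y)/8$. Then

$$\begin{aligned}\int w&=\int_0^{2/3}8a^2(1-a)^3\,da+\frac1{256}\int_{1/3}^1\big(y^{-3}+y^{-2}+y^{-1}+5-y-13y^2-5y^3+7y^4+4y^5\big)\,dy\\&=\frac{1312}{10935}+\frac1{256}\Big(\frac{60596}{10935}+\ln3\Big)=W.\qquad\blacksquare\end{aligned}$$

**Proof of Proposition 3.1.** *Part (a).* Fix $p>0$ and define

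$$a(u):=F(F^{-1}(u)\mid p),\qquad D(u):=p-C(u,p),\qquad A(u):=\int_0^1\{\min(u,s)-C(u,s)\}\,ds .$$

Then $\int_0^1A=(1-\rho)/12$. A winner needs at least $k-1$ rivals who enter with higher costs. The union bound therefore gives

$$R(p)\le\frac1{\underline f}\binom{n-1}{k-1}\int_0^1aD^{k-1}\,du. \tag{A.2}$$

If $a(u)=1$, then $D(u)=0$ by (2.1). We may therefore restrict attention to those $u$ with $0<a<1$.

The concave function $C(u,\cdot)$ lies below its supporting line $\tau(s):=C(u,p)+a(s-p)$. Put

$$\ell:=\frac{D}{1-a},\qquad m:=\frac{u-C(u,p)}{a},\qquad b:=\ell+m .$$

The line meets the diagonal at $s=p-\ell$ and reaches height $u$ at $s=p+m$. Both points lie in $[0,1]$, since $\tau(0)\ge0$ and $\tau(1)\ge u$. The triangle between $\tau(s)$ and $\min(u,s)$ has base $(1-a)b$ and height $ab$. Hence

$$A(u)\ge\tfrac12a(1-a)b^2,\qquad 0\le\ell\le b,\qquad ab-\ell=u-p. \tag{A.3}$$

For $k\ge3$, we have $aD^{k-1}\le aD^2=a(1-a)^2\ell^2\le2A(u)$. Integrating and using (A.2) proves the claim.

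For $k=2$ and any $\lambda>0$, apply Lemma A.1 to $(a,\ell/\lambda,b/\lambda)$. Together with (A.3), it gives

$$aD-\frac{A(u)}{\lambda}\le a(1-a)\Big(\ell-\frac{b^2}{2\lambda}\Big)\le\lambda\,w\Big(\frac{u-p}{\lambda}\Big).$$

Therefore

$$\int_0^1aD\,du\le\frac{1-\rho}{12\lambda}+W\lambda^2. \tag{A.4}$$

The infimum of the right side over $\lambda$ is $c(1-\rho)^{2/3}$.

*Part (b).* Let $F$ be uniform with density $\underline f$. We first construct nonsmooth copulas for which (A.3) is tight, and then smooth them.

On an interval $(0,u_0)\subset(0,1)$, take a nondecreasing $a(u)\in(0,1)$, a nonincreasing $\ell(u)\in(0,p]$, and a nondecreasing $m(u)\in[0,u_0-p]$. Require that $p-\ell+a(\ell+m)=u$. Set

$$\gamma(u,s):=\mathbf 1\{s\le p-\ell\}+a\,\mathbf 1\{p-\ell<s\le p+m\}\quad\text{for }0<u<u_0,$$

and $\gamma(u,s):=\mathbf 1\{s\le u\}$ otherwise. This function is nondecreasing in $u$, is nonincreasing in $s$, and satisfies $\int_0^1\gamma(u,s)\,ds=u$. Thus $C(u,s):=\int_0^s\gamma(u,\sigma)\,d\sigma$ is a copula that is concave in $s$. For $u<u_0$, it has $D=(1-a)\ell$ and $A=a(1-a)b^2/2$. For $u\ge u_0$, it has $A=0$.

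For $k=2$, take a small $\lambda>0$, $p=2\lambda$, and $u_0=5\lambda/2$. At $u=p+\lambda t$, use the point of (A.1) corresponding to $t$, with $\ell$ and $b$ multiplied by $\lambda$. The monotonicity requirements hold because, along (A.1), $\ell$ decreases and $b-\ell$ is nondecreasing. With the integral taken over $(0,u_0)$, inequality (A.4) holds for every multiplier and is an equality for this one. Hence

$$\int_0^{u_0}aD\,du=c(1-\rho)^{2/3}.$$

As $\lambda\to0$, both $p$ and $1-\rho$ tend to zero.

For $k\ge3$, take $u_0=p\le1/2$, $a=\min\{u/p,\epsilon\}$, $m=0$, and $\ell=(p-u)/(1-a)$, where $0<\epsilon<1$. Then $aD^2=2(1-a)A$, so

$$\int_0^{u_0}aD^2\,du\ge(1-\epsilon)(1-\rho)/6 .$$

For $k=3$, let $p,\epsilon\to0$. For $k\ge4$, keep $p=1/2$ and let $\epsilon\to0$. In that case $\int_0^{u_0}aD^{k-1}\sim\epsilon p^k/k$ and $1-\rho\sim2\epsilon p^3$.

It remains to smooth each copula $C$. Its bivariate Bernstein polynomial of degree $N$ is a copula (Sancetta and Satchell, 2004). Bernstein polynomials preserve concavity in $s$ and converge uniformly. Mix this polynomial with the copula $us+u(1-u)s(1-s)$, giving the latter weight $1/N$. The result $C^N$ satisfies the MMX conditions and converges uniformly to $C$, so its Spearman correlation converges as well.

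For $p'<p$ and $u<u_0$, concavity gives

$$\liminf_N\partial_sC^N(u,p')\ge\frac{C(u,p)-C(u,p')}{p-p'}\ge a(u).$$

Apply Fatou's lemma to the corresponding revenue $R^N(p')$, keep only the term $j=k-1$ of $H$, and let $p'\uparrow p$. This yields

$$\liminf_N\max_sR^N(s)\ge\frac{(1-p)^{n-k}}{\underline f}\binom{n-1}{k-1}\int_0^{u_0}aD^{k-1}\,du .$$

A diagonal sequence proves (b). $\blacksquare$

For the next three proofs, fix an equilibrium $p\in(0,1)$. Abbreviate $a_s=F(v\mid s)$ and $x_s=X(v,s)$. The function $\Delta:=h-H$ consists of the binomial terms with $j\le k-2$. It is therefore nonincreasing on $[0,p]$ and at least $h(p)$. Define

$$\pi:=n\int_0^p\Delta(y)\,dy=1-(1-p)^n-P .$$

Then $\pi\ge np\,h(p)$, with equality if $k=2$. For $r\in[\underline v,\overline v]$, let $G(r):=(M-rP)-(M_r-rP_r)$.

**Lemma A.2.** *Let $q=q(r)$. If $q>p$, then $G(r)>0$. If $0<q\le p$, then*

$$G(r)>\int_{\underline v}^r(Z+\pi a_p)\,dv,\qquad Z:=np\{a_qh(x_q)-a_ph(x_p)\}-\psi(x_p)+\psi(x_q).$$

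**Proof.** By (2.3) and (2.4),

$$G(r)=\int_r^{\overline v}\{P-\Psi(x_p)\}\,dv+\int_{\underline v}^r\{\psi(x_q)-\Psi(x_p)\}\,dv. \tag{A.5}$$

The first integrand is nonnegative by (2.2). Also, $\psi(x)-\Psi(x)=n\int_0^x\{\Delta(y)-\Delta(x)\}\,dy\ge0$. Whenever $q>0$, we have $\int_{\underline v}^ra_q\,dv\ge R_r(q)\ge\kappa>0$.

If $q>p$, then $x_q\ge x_p+(q-p)a_q$. Since $\psi$ is strictly increasing, the second integral in (A.5) is positive.

If $0<q\le p$, the entry conditions $R(p)=\kappa=R_r(q)$ give

$$\int_r^{\overline v}a_pH(x_p)\,dv=\int_{\underline v}^r\{a_qh(x_q)-a_pH(x_p)\}\,dv\ge h(p)\int_{\underline v}^ra_q\,dv>0. \tag{A.6}$$

By (2.1) and (2.2), $P-\Psi(x_p)\ge np\,a_pH(x_p)$, and the inequality is strict where $H(x_p)>0$. By (A.6), this happens on a subset of $[r,\overline v]$ of positive measure. Substituting (A.6) into (A.5), we obtain

$$G(r)>\int_{\underline v}^r\{Z+np\,a_p\Delta(x_p)+\psi(x_p)-\Psi(x_p)\}\,dv .$$

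Finally, since $\Delta$ is nonincreasing,

$$np\,\Delta(x)+\psi(x)-\Psi(x)=n\int_0^x\Delta(y)\,dy+n(p-x)\Delta(x)\ge\pi .$$

Multiply this inequality at $x=x_p$ by $a_p\in[0,1]$, and use $\psi\ge\Psi$. $\blacksquare$

**Proof of Proposition 4.1.** We have $R_{\overline v}(p)\ge\kappa+h(p)\int_{\underline v}^{\overline v}a_p\,dv>\kappa$. Hence $q(\overline v)>p$ and $P_{\overline v}>P$. The function $r\mapsto P_r$ is continuous, nondecreasing, and zero at $\underline v$. There is therefore a largest $r_0<\overline v$ with $P_{r_0}=P$.

The buyer's saving from using the reserve price $r$ is

$$G(r)+(d-r)(P_r-P). \tag{A.7}$$

Let $d_0:=\mathrm E[V\mid S=p]$. If $q(r_0)>p$, Lemma A.2 shows that (A.7) is positive at $r=r_0$.

Otherwise, choose $r\in[r_0,\overline v)$ with $q(r)=p$. Then $Z=0$ and $0\le P_r-P\le\pi$. By Lemma A.2,

$$G(r)>\pi\,\mathrm E[(r-V)^+\mid S=p]\ge(P_r-P)(r-d_0).$$

In both cases, (A.7) is positive at $d=d_0$ for some $r\in[r_0,\overline v)$ with $q(r)\ge p$. A small increase in $r$ preserves these properties and ensures that $P_r>P$. The saving is then increasing in $d$. $\blacksquare$

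**Proof of Proposition 4.2.** We first verify the properties of $\Gamma_n$. With $o=p/(1-p)$,

$$\frac{p-z(p)}{p(1-p)^{n-1}}=\frac{(1+no)^{1/n}-1}{o}\,(1+o)^{n-1}=\int_0^1\Big\{\frac{(1+o)^n}{1+no\tau}\Big\}^{(n-1)/n}d\tau .$$

The integrand is strictly increasing in $o$, since $\tau/(1+no\tau)<1/(1+o)$. The integral thus increases from $1$ to $\infty$. The maximum in the definition of $\Gamma_n$ is positive, continuous, and nondecreasing in $p$, and it tends to zero as $p\to0$. The stated properties follow.

Now take $r=r_0$ from the preceding proof, and let $q=q(r)$. Since $P_r=P>0$, we have $q>0$ and $G(r)=P(K-K_r)$. It suffices to show that $G(r)>0$, because a small increase in $r$ then gives dominance. If $q\ge p$, this follows from Lemma A.2. Suppose that $q<p$. We show in each case that $\int_{\underline v}^r(Z+\pi a_p)\,dv\ge0$.

*Case (a).* The equality $P_r=P$ means that $X(r,q)=z$, where $z=z(p)$. Thus $x_q\le z\le q$ for $v\le r$. Let $\bar a:=(x_p-x_q)/(p-q)$, so that $a_p\le\bar a\le a_q$. Using $\pi=np\,h(p)$ and $h(x_p)\ge h(p)$, we get

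$$\begin{aligned}Z+\pi a_p&\ge np\,\bar a\{h(x_q)-h(x_p)+h(p)\}-\psi(x_p)+\psi(x_q)\\&=np\,\bar a\,h(p)-n(n-1)\int_{x_q}^{x_p}(x-p\bar a)(1-x)^{n-2}\,dx .\end{aligned}$$

In the integral, $x-p\bar a\le x_p-p\bar a=x_q-q\bar a\le z$. The integrand is therefore at most $t(1-t)^{n-2}$, where $t=(x-p\bar a)^+\le\min\{x,z\}$. The interval of integration has length $\bar a(p-q)\le\bar a(p-z)$. Hence

$$Z+\pi a_p\ge np\,\bar a\,h(p)\{1-\Gamma_n(p)\}\ge0 .$$

*Case (b).* Let $g(\eta):=\eta/(e^\eta-1)$, with $g(0)=1$. We first show that

$$\eta+y\,g(\eta)\ge\mu(y):=\min\{y,\,1+y/2\}\qquad\text{for }\eta\ge0,\ 0\le y\le5. \tag{A.8}$$

The left side is linear in $y$, so it is enough to check $y=0,2,5$. The case $y=0$ is immediate. The function $g$ is convex, and its tangent at $0$ gives $g\ge1-\eta/2$, which settles $y=2$. We also have $2+5g(2)>3.56$ and $|1+5g'(2)|<0.03$. The tangent at $2$ thus gives $\eta+5g(\eta)\ge3.5$ for $\eta\le3.5$, and larger $\eta$ are immediate.

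Fix $v$ and define $\Omega(s):=p\,a_s\{h(x_s)-h(p)(s/p)^{10}\}$. Since $\pi\ge np\,h(p)$,

$$Z+\pi a_p\ge n\{\Omega(q)-\Omega(p)\}-\psi(x_p)+\psi(x_q)=n\int_q^p\{-\Omega'(s)-a_sh(x_s)\,y\}\,ds,$$

where $y:=(n-1)x_s/(1-x_s)\le Y:=(n-1)p/(1-p)\le5$. We show that the integrand is nonnegative. Write $a_s'=\partial_sF(v\mid s)$. If $a_s=0$, then $a_s'=0$ and the integrand vanishes. Otherwise put

$$\sigma:=\frac sp,\qquad\eta:=-\frac{sa_s'}{a_s},\qquad\epsilon:=\frac{h(p)}{h(x_s)}=\Big(\frac{n-1+y}{n-1+Y}\Big)^{n-1}\in[e^{y-5},1].$$

Log-concavity gives $a_\tau\le a_se^{\eta(s-\tau)/s}$ for $\tau<s$. Integrating over $\tau$ yields $sa_s/x_s\ge g(\eta)$. By (A.8), with $\mu=\mu(y)$,

$$\frac{-\Omega'(s)}{a_sh(x_s)}=\frac\eta\sigma(1-\epsilon\sigma^{10})+\frac{pa_s}{x_s}\,y+10\epsilon\sigma^9\ge\frac\mu\sigma(1-\epsilon\sigma^{10})+10\epsilon\sigma^9=\frac\mu\sigma+(10-\mu)\epsilon\sigma^9 .$$

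We need the right side to be at least $y$. This is clear if $y\le2$, since then $\mu=y$.

If $2\le y\le5$, put $t=y/4$. Then $\mu=1+2t\ge3t^{2/3}$ and $(10-\mu)\epsilon\ge6.5\,e^{-1}e^{4(t-1)}\ge2.3\,t^4$. Split $\mu/\sigma$ into nine equal terms and apply the arithmetic-geometric mean inequality:

$$\frac\mu\sigma+(10-\mu)\epsilon\sigma^9\ge10\{(\mu/9)^9\cdot2.3\,t^4\}^{1/10}\ge10\,t\,(2.3/3^9)^{1/10}>4t=y .$$

The last step uses $3^9(0.4)^{10}<2.07$.

*Case (c).* Differentiating in $s$ gives

$$Z=n\int_q^p\{-p\,a_s'h(x_s)+a_s(x_s-pa_s)h'(x_s)\}\,ds .$$

The coefficient of $p$ in the integrand is nonnegative, so replacing $p$ by $s$ there gives a lower bound. By (4.1) and $h'\le0$, this lower bound satisfies, for almost every $v$,

$$-s\,a_s'h(x_s)+a_s(x_s-sa_s)h'(x_s)\ge\frac{\partial}{\partial v}\{B(v,s)\,h(X(v,s))\}.$$

The function in braces on the right is absolutely continuous in $v$, and $B(\underline v,s)=0$. Integrating first over $v$, we obtain

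$$\int_{\underline v}^rZ\,dv\ge n\int_q^pB(r,s)\,h(X(r,s))\,ds\ge0.\qquad\blacksquare$$

**Proof of Proposition 4.3.** Here $H(x)=h(x)-h(p)$, $\Psi=\psi$, and $P=\psi(p)$. Write $z=z(p)$.

*Step 1: a discrete example.* Since $\Gamma_n(p)>1$, we can choose $0<t<z<q<p$ and $\epsilon\in(0,1/2)$ such that

$$z<(1-\epsilon)q,\qquad(p-q)\psi'(t)>\frac{np\,h(p)}{1-\epsilon}. \tag{A.9}$$

Signals below $t$ have cost $0$, and signals above $p$ have cost $L>1$. Signals in $(t,p]$ have costs $0$, $1$, and $L$ with probabilities $a$, $1-a-\epsilon$, and $\epsilon$, where $a>0$ is small.

Put $x(s):=t+a(s-t)$ and $y:=p-\epsilon(p-t)$. Define $L$ and $\kappa_0$ by

$$aH(x(p))+(L-1)(1-\epsilon)H(y)=a\,h(x(q))=:\kappa_0 .$$

Then $L>1$ and $(L-1)H(y)=a\,h(p)/(1-\epsilon)+O(a^2)$. Let $P':=1-\{1-(1-\epsilon)q\}^n$, which exceeds $P$, and define

$$K^{(0)}:=1-\frac{\psi(x(p))-(L-1)\{P-\psi(y)\}}{P},\qquad K^{(1)}:=1-\frac{\psi(x(q))}{P},\qquad K^{(2)}:=1-\frac{\psi(x(p))}{P'} .$$

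By (2.2), $P-\psi(y)\le npH(y)$. Hence

$$P\,(K^{(0)}-K^{(1)})\le a\Big\{\frac{np\,h(p)}{1-\epsilon}-(p-q)\psi'(t)\Big\}+O(a^2).$$

Also, $K^{(2)}-K^{(1)}\to\psi(t)(1/P-1/P')>0$ as $a\to0$. By (A.9), we can fix $a$ so small that

$$x(q)<z\qquad\text{and}\qquad K^{(0)}<K^{(1)}<K^{(2)}. \tag{A.10}$$

*Step 2: smoothing.* For $i\in\{0,1,L\}$ and $j\ge1$, let $\Phi_i^j$ be the CDF on $[0,L]$ with density proportional to $e^{-j(v-i)^2}$. Put $\Phi_*^j:=a\Phi_0^j+(1-a-\epsilon)\Phi_1^j+\epsilon\Phi_L^j$. The likelihood ratio ordering gives $\Phi_0^j>\Phi_*^j>\Phi_L^j$ on $(0,L)$. Define

$$\alpha_j(s):=\frac1{1+j^{-1/2}e^{j(s-p)}},\qquad\beta_j(s):=\frac1{1+e^{j(s-t)}},$$

$$F_j(v\mid s):=\beta_j(s)\Phi_0^j(v)+\{\alpha_j(s)-\beta_j(s)\}\Phi_*^j(v)+\{1-\alpha_j(s)\}\Phi_L^j(v).$$

The weights are positive, and the densities are smooth and positive. For $0<v<L$,

$$\partial_sF_j=\beta_j'(\Phi_0^j-\Phi_*^j)+\alpha_j'(\Phi_*^j-\Phi_L^j)<0 .$$

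Thus the MMX conditions hold.

For $s\in(t,p]$, the pair $(F_j(v\mid s),X_j(v,s))$ converges to $(a,x(s))$ if $0<v<1$, and to $(1-\epsilon,\,s-\epsilon(s-t))$ if $1<v<L$. Also, $X_j(v,1)\to x(p)$ for $0<v<1$. Set $\kappa_j:=R^j(p)$, so that $p$ is an equilibrium. By dominated convergence and (2.3), $\kappa_j\to\kappa_0$ and $K^j\to K^{(0)}$.

*Step 3: proof of (a).* Let $I_j(s):=\int_0^L\Phi_*^j(v)H(X_j(v,s)\mid s)\,dv$. These functions are Lipschitz uniformly in $j$, and $I_j(p)\to\kappa_0$. Choose $\delta\in(0,1-p)$ such that $\kappa_0/2\le I_j\le3\kappa_0/2$ on $[p,p+\delta]$ for all large $j$.

We have $\int_0^L\Phi_L^j\to0$, $\beta_j(p)\to0$, and $\beta_j'<0$. Hence, uniformly on $[p,1]$,

$$R^j(s)=\alpha_j(s)I_j(s)+o(1),\qquad(R^j)'(s)\le\alpha_j'(s)\{I_j(s)-o(1)\}+O(1).$$

Let $s_j:=p+(\ln j)/(2j)$, the point at which $\alpha_j=1/2$. On $[p,s_j]$ we have $\alpha_j'\le-\sqrt j/4$, so $(R^j)'<0$ for large $j$. On $[s_j,p+\delta]$ we have $R^j\le3\kappa_0/4+o(1)$. On $[p+\delta,1]$ we have $R^j=o(1)$. For all large $j$, therefore, $(R^j)'(p)<0$ and $R^j(s)<\kappa_j$ for every $s>p$.

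*Step 4: proof of (b).* Suppose that (b) fails for infinitely many $j$. Along a subsequence there are reserve prices $r_j\to r\in[0,\infty]$, with equilibria $q_j$, such that $P^j_{r_j}\ge P$ and $K^j_{r_j}\le K^j$.

For $s\in(t,p)$, the marginal revenue at the reserve price $1$ converges to $a\,h(x(s))$. This limit exceeds $\kappa_0$ if $s<q$ and is below $\kappa_0$ if $s>q$. Marginal revenue is nondecreasing and 1-Lipschitz in the reserve price. Hence $\limsup q_j\le q$ if $r\le1$, and $\liminf q_j\ge q$ if $r\ge1$.

If $r<1$, then $\limsup X_j(r_j,q_j)\le x(q)<z$. This contradicts $P^j_{r_j}\ge P$.

For $r\ge1$, use (2.4) to write

$$K^j_{r_j}=\int_0^{r_j}\Big\{1-\frac{\psi(X_j(v,q_j))}{P^j_{r_j}}\Big\}\,dv .$$

The integrand is nonnegative, because $\psi(x)\le1-(1-x)^n$. If $r=1$, then $q_j\to q$, and Fatou's lemma gives $\liminf K^j_{r_j}\ge K^{(1)}$.

If $r>1$, then $\liminf X_j(r_j,q_j)\ge(1-\epsilon)q$, so $\liminf P^j_{r_j}\ge P'$. Restrict the integral to $(0,1)$ and use $X_j(v,q_j)\le X_j(v,1)\to x(p)$. This gives $\liminf K^j_{r_j}\ge K^{(2)}$.

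By (A.10), both conclusions contradict $K^j_{r_j}\le K^j\to K^{(0)}$. Thus (a) and (b) hold for all large $j$. $\blacksquare$
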